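# Long Jumps in Equilibrium: Randomized Price Competition in Mobile Communication Services

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu and Kim showed that two congested mobile network operators (MNOs) have no pure price equilibrium, and they proposed limiting the number of price changes. We ask what the unregulated market does in equilibrium, and who gains from the regulation. For uniform user types and arbitrary fixed capacities, we characterize all mixed equilibria of the simultaneous price game. Both MNOs randomize over one interval, and the larger MNO may also use one isolated high price. The equilibrium is unique for equal capacities, but there can be five or more equilibria with different revenues. When the larger MNO has the last price change, the regulation raises both revenues. For sufficiently small capacities in a fixed ratio, it lowers user welfare if the ratio of the larger to the smaller is below three, and raises it if the ratio is above three.

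**Index Terms.** Network economics, mixed equilibrium, price dispersion, regulation, mobile communications.

## I. Introduction

### A. Price War and Its Regulation

An MNO that cuts its price attracts users, becomes congested, and leaves the most demanding users to its competitor. The competitor can either undercut it or sell quality of service (QoS) at a much higher price. Yu and Kim [1] showed that alternating best responses therefore cycle, in what they call a *price war with long jumps*. They also showed that limiting the number of price changes leads to prices that are Pareto-optimal for the two MNOs.

### B. The Unregulated Benchmark

To evaluate this regulation, one needs to know what it replaces. The cycle describes myopic MNOs. When prices or subsidies are set simultaneously, the natural benchmark is a mixed equilibrium. A footnote of [1] mentions that one may exist, but does not study it.

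We ask three questions. Do long jumps survive in equilibrium? Do the capacities determine the revenues? Are users better off under the regulation?

### C. Related Work

The demand model is due to Walrand [2] and builds on Paris metro pricing [3].

The closest classical game is the Bertrand–Edgeworth duopoly [4], [5]. Under efficient rationing its equilibrium is in general unique [6]. With concave demand, disconnected supports and an atom for a firm other than the largest arise with three firms but not with two [7]. In the present game, the expensive firm's sales depend on its rival's price, as in Beckmann's example [8]. However, this dependence stops when the prices are far apart. Sequential and simultaneous pricing under hard capacity limits are compared in [9].

We solve indifference conditions as Volterra equations, a method used by Betto and Thomas [10]. They prove uniqueness and interval supports for two-player all-pay auctions with spillovers, under a monotonicity assumption. Both conclusions can fail in our game.

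A logarithmic change of variable turns our game into a choice of arrival times at a queue. Such games originate with Glazer and Hassin [11]. The survey [12] reports that most work on them concerns identical customers and symmetric equilibria, whereas our main effects come from asymmetry. The opening arguments about ties and lowest prices below are standard in these literatures.

### D. Main Contribution of This Paper

Throughout, user types are uniform and the capacities $k_1\ge k_2>0$ are given.

- *All equilibria.* We reduce the equilibrium problem to scalar equations. Each equilibrium consists of densities on a common interval and at most one atom per MNO. Only the larger MNO can have an isolated price. Equal capacities give a unique equilibrium (Proposition 1).
- *A threshold at three.* Let the capacities tend to zero in a fixed ratio. If they are unequal, every equilibrium eventually has an isolated price. The price range has order $k_2^{2/3}$ if $k_1<3k_2$, and order $k_2$ if $k_1>3k_2$ (Proposition 2).
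- *Multiplicity.* For sufficiently small capacities, there are at least three equilibria if $k_1/k_2$ is fixed in $[3.26,3.78]$, and at least five if $k_2/k_1=0.306$. Their revenues differ (Proposition 3).
- *Effect of the regulation.* If the larger MNO has the last price change, both MNOs earn more than in any mixed equilibrium. For sufficiently small capacities in a fixed ratio, users lose if $k_1<3k_2$ and gain if $k_1>3k_2$ (Proposition 4).

Sections II and III set up the game, and Section IV solves it. Section V treats scarce capacity and the regulator. Section VI concludes.

## II. System Model

We use the model of [1]. There is a mass $M$ of users with types $\alpha$ uniform on $[0,1]$. MNO $i$ has price $p_i\in[0,1]$, demand $d_i$ and QoS $q_i=1-d_i/(k_iM)$. A user joins the cheapest MNO with $p_i\le\alpha\le q_i$ and obtains utility $\alpha-p_i$. A user with no such MNO obtains zero.

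Write $j$ for the competitor of $i$, and put $a_i=k_i/(1+k_i)$. By Equations (6) and (10) of [1], MNO $i$ serves an interval of types that starts at $1-X_i$ and has length $a_iX_i$, where

$$
X_i=\begin{cases}1-p_i,&p_i<p_j,\\[2pt] \min\left\{1-p_i,\ \dfrac{1-p_j}{1+k_j}\right\},&p_i>p_j.\end{cases}\tag{1}
$$

At equal prices, a fair coin decides which MNO counts as cheaper. The revenue of MNO $i$ is $Ma_ip_iX_i$, and we call $p_iX_i$ its *payoff*. An *equilibrium* is a mixed Nash equilibrium of the game in which both prices are chosen simultaneously.

The regulated outcome is given by [1, Lemma 4]. If the number of price changes is limited and MNO 1 has the last change, the prices are

$$
p_2=\frac1{k_2+2},\qquad p_1=\frac{k_2+1}{k_2+2}.\tag{2}
$$

Both payoffs then equal $(k_2+1)/(k_2+2)^2$.

## III. Mobile Network Operator's Optimization Problem

Represent a price by $t=-\ln(1-p)$, so that $p(t)=1-e^{-t}$. Define

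$$
\ell_j=\ln(1+k_j),\qquad h(t)=e^{-t}(1-e^{-t}),\qquad \kappa_j(u)=(1-e^{u-\ell_j})^+\quad(u\ge0).
$$

Note that $\kappa_j(0)=a_j$. By (1), the payoff of MNO $i$ is $h(t_i)$ if $t_i<t_j$, and $h(t_i)[1-\kappa_j(t_i-t_j)]$ if $t_i>t_j$.

For a finite measure $\mu$, let $(\kappa_j*\mu)(t)=\int_{[0,t)}\kappa_j(t-s)\,\mu(ds)$. If MNO $j$ plays $\mu_j$ and MNO $i$ wins all ties, then MNO $i$ obtains

$$
V_i(t)=h(t)\,[1-(\kappa_j*\mu_j)(t)].\tag{3}
$$

The price $1/2$ guarantees MNO $i$ at least $e^{-\ell_j}/4$. Hence prices near $0$ or $1$ are never used in equilibrium.

**Lemma 1:** *The pair $(\mu_1,\mu_2)$ is an equilibrium with payoffs $(v_1,v_2)$ if and only if it has no common atom and, for each $i$, $V_i\le v_i$ everywhere with equality on $\operatorname{supp}\mu_i$.*

**Proof:** The actual payoff at $t$ is $V_i(t)-\frac12a_jh(t)\mu_j\{t\}$. This gives sufficiency.

In an equilibrium, $V_i\le v_i$ off the atoms of $\mu_j$, and hence everywhere by left-continuity. A common atom would pay less than $v_i$, so there is none. Thus $V_i=v_i$ holds $\mu_i$-almost everywhere. It extends to the support because $V_i$ is upper semicontinuous. ∎

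**Lemma 2:** *Suppose that $v>0$, that $V_i\le v$ everywhere, and that $V_i(t')=v$. If $\mu_j[t',t'')=0$ for some $t''>t'$, then $V_i<v$ on $(t',\infty)$. In particular, $V_i=v$ at no more than one point of an open interval free of $\mu_j$-mass.*

**Proof:** Delete the mass of $\mu_j$ on $[t',\infty)$ in (3), and call the result $\tilde V$. Then $\tilde V\ge V_i$, with equality on $[t',t'']$. For $t\ge t'$ and $p=p(t)$,

$$
\frac{v-\tilde V}{p}=\frac vp-(1-p)+\int_{[0,t')}\big(1-p-e^{-s-\ell_j}\big)^+\mu_j(ds).
$$

This is strictly convex in $p$. It vanishes at $t'$ and is nonnegative on $[t',t'']$, so it is positive for all $t>t'$. ∎

## IV. Bertrand Stage: Randomized Price Competition

### A. Indifference Densities

Fix a candidate payoff $v\in(0,1/4)$. Let $t_-<\ln2<t_+$ be the roots of $h=v$, and put $w=t_+-t_-$. Then

$$
t_\pm=\ln(1+e^{\pm w}),\qquad v=\frac{e^w}{(1+e^w)^2},\tag{4}
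$$

so $v$ is a decreasing function of $w$. Define

$$
R(t)=1-\frac v{h(t)}=(1-e^{t-t_+})\Big(1-\frac{p(t_-)}{p(t)}\Big).\tag{5}
$$

The inequality $V_i(t)\le v$ is equivalent to $(\kappa_j*\mu_j)(t)\ge R(t)$.

In the next two lemmas we omit the index $j$. Let $f=0$ before $t_-$. On $[t_-,\infty)$, let $f$ be the unique continuous solution of the Volterra equation

$$
af(t)=R'(t)+\int_0^\ell e^{u-\ell}f(t-u)\,du.\tag{6}
$$

Put $F(t)=\int_{-\infty}^tf$. Integrating (6) gives $\kappa*f=R$ on $[t_-,\infty)$, so $f$ is the density that keeps the competitor indifferent. Since $R'-R=v/p^2-1$, we also have

$$
aF'(t)=F(t)-F(t-\ell)-c(t),\qquad c(t)=1-\frac v{p(t)^2}.\tag{7}
$$

This equation can be integrated on successive intervals of length $\ell$.

**Lemma 3:** *There is $\tau\in(\ln2,t_+)$ such that $f>0$ on $[t_-,\tau)$ and $f<0$ on $(\tau,\infty)$. It depends continuously on $v$.*

**Proof:** Since $R'>0$ on $[t_-,\ln2)$, Equation (6) gives $f>0$ on $[t_-,\ln2]$. Since $(\kappa*f)(t_+)=0$, the function $f$ has a first zero $\tau<t_+$.

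Put $G=F-F(\tau)$. The function $c$ is strictly increasing, so for $\tau<t\le\tau+\ell$,

$$
aG'-G=-[F(t-\ell)-F(\tau-\ell)]-[c(t)-c(\tau)]<0.
$$

Hence $G<0$, and then $f=G'<0$, on that interval.

At a first later zero $t$ of $f$, we would have $c(t)=F(t)-F(t-\ell)<0$. This contradicts $c(t)>c(\tau)=F(\tau)-F(\tau-\ell)>0$.

Finally, $f(t_-+y)$ is jointly continuous in $v$ and $y\ge0$. Its only sign change is therefore continuous in $v$. ∎

**Lemma 4:** *Let $\mu$ be a finite measure with $\kappa*\mu\ge R$ on $[t_-,t']$. Then $\mu[0,t')\ge F(t')$. The inequality is strict if $\kappa*\mu>R$ somewhere in $(t_-,t']$. It is an equality if $\mu[0,t_-)=0$ and $\kappa*\mu=R$ throughout $[t_-,t']$.*

**Proof:** Put $D(t)=\mu[0,t)-F(t)$ and $S=\kappa*\mu-\kappa*f$. Then $S\ge0$ up to $t'$. Let $\nu(u)=e^{u-\ell}/a$ on $[0,\ell]$, which is a probability density. Fubini's theorem gives $S=a(D-\nu*D)$, and iteration gives

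$$
aD=S+\sum_{n\ge1}\nu^{*n}*S.
$$

The density $\sum_{n\ge1}\nu^{*n}$ is positive on $(0,\infty)$, and $S$ is left-continuous. All three claims follow. ∎

We now restore the indices. Let $\lambda_j$ be the measure with density $f_j$ on $[t_-,\tau_j]$.

**Lemma 5:**

*(a) $\kappa_j*\lambda_j\ge R$ everywhere, strictly on $(\tau_j,\infty)$.*

*(b) $F_1\le F_2$ on $[t_-,\tau_2]$.*

*(c) The function $N(v)=F_2(\tau_2)$ is continuous and strictly decreasing. It equals $1$ at exactly one point $\bar v\in(0,1/4)$.*

**Proof:** (a) Before $t_-$ we have $R<0$, and on $[t_-,\tau_j]$ there is equality. For $t>\tau_j$, the difference is $-\int_{\tau_j}^t\kappa_j(t-s)f_j(s)\,ds>0$.

(b) We have $\kappa_1*\lambda_2\ge\kappa_2*\lambda_2\ge R$. Apply Lemma 4 with $j=1$.

(c) Continuity follows from Lemma 3. Raising $v$ lowers $R$ strictly. So Lemma 4, applied at the higher value to the measure $\lambda_2$ of the lower value, gives strict monotonicity.

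If $v<e^{-\ell_2}/4$, then $a_2N\ge R(\ln2)=1-4v>a_2$. As $v\to1/4$, the interval $[t_-,t_+]$ shrinks to a point while $f_2$ stays bounded on it, so $N\to0$. ∎

### B. Equilibria with Long Jumps

From now on, $\tau=\min\{\tau_1,\tau_2\}$. For $v\ge\bar v$, Lemma 5 gives $F_1(\tau)\le F_2(\tau)\le1$. Writing $\delta_t$ for a unit mass at $t$, we can therefore define the strategies

$$
\begin{aligned}
\mu_1&=f_1\mathbf 1_{[t_-,\tau]}\,dt+(1-F_1(\tau))\,\delta_T,\\
\mu_2&=f_2\mathbf 1_{[t_-,\tau]}\,dt+(1-F_2(\tau))\,\delta_\tau,
\end{aligned}\tag{8}
$$

where $T\ge\tau$. The strategy $\mu_2$ depends only on $v$. Let $V_1$ be computed against it, and put

$$
\Delta(v)=\sup_{t>\tau}V_1(t)-v.
$$

**Proposition 1:** *For any $k_1\ge k_2>0$, the equilibria are exactly the pairs (8) of the following two kinds.*

- *Connected: $v=\bar v$, $\tau_2\le\tau_1$ and $T=\tau$. Here MNO 2 has no atom.*
- *Long jump: $\bar v<v<1/4$, $\Delta(v)=0$, and $T$ is the unique maximizer of $V_1$ on $(\tau,\infty)$. Here $\tau=\tau_1<\tau_2$, and both atoms have positive mass.*

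*MNO $i$ earns revenue $Ma_iv$. An equilibrium always exists. If $k_1=k_2$, it is unique, symmetric and atomless.*

**Proof:** Steps 1–5 prove necessity. Let $(\mu_1,\mu_2)$ be an equilibrium.

*Step 1: lowest prices.* Let $s_j=\min\operatorname{supp}\mu_j$. By Lemma 1,

$$
v_j=V_j(s_j)\le h(s_j)=V_i(s_j)\le v_i.
$$

Exchanging $i$ and $j$ shows that $v_1=v_2=v=h(s_j)$. If $v=1/4$, both supports equal $\{\ln2\}$, which gives a common atom. So $v<1/4$. Since $h=V_i\le v$ on $[0,s_j]$, we get $s_1=s_2=t_-$.

*Step 2: supports.* Let $T_i=\max\operatorname{supp}\mu_i$ and $\sigma=\min\{T_1,T_2\}$. Suppose that $(t',t'')$ is a gap of $\operatorname{supp}\mu_i$ whose endpoints are in that support. By Lemma 2, it contains at most one point of $\operatorname{supp}\mu_j$.

If $\mu_j\{t'\}=0$, Lemma 2 then gives $V_i(t'')<v$, which is false. So $\mu_j$ has an atom at $t'$, and $\mu_i$ has none. Lemma 2 applied to $V_j$ now gives $t'=T_j$.

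Thus both supports contain $[t_-,\sigma]$. If $T_i>\sigma$, Lemma 2 shows that $T_i$ is the only support point above $\sigma$. In that case $\mu_j$ has an atom at $\sigma$. Also $\sigma>t_-$, since otherwise $\sigma$ would be isolated in both supports and hence a common atom.

*Step 3: the common interval.* Lemma 4 gives $\mu_j[0,t)=F_j(t)$ on $[t_-,\sigma]$. Hence $\sigma\le\tau_j$ for both $j$. If $\mu_j$ has no atom at $\sigma$, then just to the right of $\sigma$,

$$
(\kappa_j*\mu_j)(t)-R(t)=-\int_\sigma^t\kappa_j(t-s)f_j(s)\,ds.
$$

This must be nonnegative, so $\sigma=\tau_j$. At least one MNO has no atom at $\sigma$. Therefore $\sigma=\tau$.

*Step 4: MNO 2 does not jump.* Suppose that $T_2>\tau$. Then $\mu_1$ is carried by $[t_-,\tau]$, and $\tau=\tau_2$ by Steps 2 and 3. For $s\le\tau$, Lemma 5(b) gives

$$
\mu_1[s,\tau]=1-F_1(s)\ge F_2(\tau)-F_2(s)=\lambda_2[s,\tau].
$$

For $t>\tau$, the function $s\mapsto\kappa_2(t-s)$ is nonnegative and nondecreasing on $[t_-,\tau]$. Hence

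$$
\kappa_1*\mu_1\ge\kappa_2*\mu_1\ge\kappa_2*\lambda_2>R\quad\text{on }(\tau,\infty).\tag{9}
$$

This contradicts $V_2(T_2)=v$. So the strategies have the form (8) with $T=T_1$.

*Step 5: the two kinds.* Suppose that $T=\tau$. The masses $1-F_1(\tau)\ge1-F_2(\tau)$ cannot both be positive, so $F_2(\tau)=1$. Step 3 gives $\tau=\tau_2$, and thus $v=\bar v$.

Suppose that $T>\tau$. Then $\mu_2$ has an atom at $\tau$, and $V_1(T)=v$. Lemma 5(a) rules out $\tau=\tau_2$, so $\tau=\tau_1<\tau_2$. We have $\kappa_2*\mu_2\ge R$ everywhere, strictly just after the atom. Lemma 4 at $\tau_2$ gives $1>N(v)$. Thus $v>\bar v$ and $\Delta(v)=0$.

*Step 6: sufficiency.* For either kind, $V_i<v$ before $t_-$ and $V_i=v$ on $[t_-,\tau]$, and there is no common atom. For the connected kind, Lemma 5(a) and (9) give $V_1,V_2<v$ after $\tau$.

For the long-jump kind, $F_2(\tau)\le N(v)<1$, so $V_1(\tau+)<v$. Since $\Delta(v)=0$, the supremum is attained at some $T>\tau$, which is unique by Lemma 2. As in Step 5, $\tau=\tau_1<\tau_2$. Lemma 5(a) then gives $V_2<v$ after $\tau$. Lemma 1 applies in both cases.

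*Step 7: existence.* If $\tau_2\le\tau_1$ at $\bar v$, there is a connected equilibrium. Otherwise, $\mu_2$ has an atom when $v=\bar v$. If $\Delta(\bar v)\le0$, Lemma 4 would give $N(\bar v)<1$ as in Step 5. So $\Delta(\bar v)>0$.

The quantity $\Delta(v)+v$ is the maximum over $y\ge0$ of

$$
h(\tau+y)\Big[1-\int_{[t_-,\tau]}\kappa_2(\tau+y-s)\,\mu_2(ds)\Big].
$$

This expression is jointly continuous in $(v,y)$ and tends to zero uniformly as $y\to\infty$. So $\Delta$ is continuous. As $v\to1/4$,

$$
\Delta(v)\to\max_{y\ge0}h(\ln2+y)[1-\kappa_2(y)]-\tfrac14<0.
$$

Hence $\Delta$ has a zero in $(\bar v,1/4)$.

Finally, if $k_1=k_2$, then $f_1=f_2$ and $\tau_1=\tau_2$. Only the connected kind occurs, and both atoms vanish. ∎

The next lemma simplifies the condition $\Delta(v)=0$ when the atom of MNO 2 is heavy.

**Lemma 6:**

*(a) Every equilibrium satisfies $t_+-\tau\le\ell_2<w$.*

*(b) Let $v>\bar v$ and $F_2(\tau)<e^{-w}$. Then $v$ is an equilibrium payoff if and only if $t_+-\tau=\ell_2$. In that case $T=t_+$.*

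**Proof:** (a) If $t_+-\tau>\ell_2$, then $V_1(\tau+\ell_2)=h(\tau+\ell_2)>v$, which is impossible.

Suppose that $w\le\ell_2$. On $(\tau,t_+]$ we then have $V_1(t)=p(t)e^{-\ell_2}\int e^{-s}\mu_2(ds)$. This is increasing, so it is at most $V_1(t_+)<h(t_+)=v$. For a long jump, this contradicts $V_1(T)=v$. For the connected kind, it contradicts the continuity of $V_1$ at $\tau$.

(b) By (a), we may assume that $t_+-\tau\le\ell_2$. For $\tau<t<t_+$, Equation (5) and $p(t_-)/p(t_+)=e^{-w}$ give

$$
R(t)\le(1-e^{t-t_+})(1-e^{-w})<\kappa_2(t-\tau)\,(1-F_2(\tau)).
$$

So $V_1<v$ on $(\tau,t_+)$. Beyond $t_+$ we have $V_1\le h<v$. Finally, $V_1(t_+)=v$ exactly when $t_+-\tau=\ell_2$. ∎

## V. Scarce Capacity: Multiplicity and Regulation

### A. The End of the Common Interval

Lemma 6 directs attention to the distance $t_+-\tau$. For small capacities, this distance is governed by one function without parameters. Let $U=0$ on $(-\infty,0)$, and for $y\ge0$ define

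$$
U(y)=1+\int_0^1U(y-u)\,du,\qquad I(y)=\int_0^yU,
$$

$$
B(y)=\frac{I(y)}{U(y)},\qquad \Gamma(y)=2B(y)-y.
$$

Thus $U$ is the renewal function of the uniform distribution. For $0\le s\le1$ we have $U(s)=e^s$ and $U(1+s)=e^s(e-s)$. Hence

$$
\Gamma(s)=2(1-e^{-s})-s,\qquad \Gamma(1+s)=1-s+\frac{2-4e^{-s}}{e-s}.\tag{10}
$$

**Lemma 7:** *We have $\Gamma<1/3$ everywhere, and $\Gamma(y)\to1/3$ as $y\to\infty$. The function $B$ is an increasing homeomorphism of $[0,\infty)$.*

**Proof:** On $[0,1]$, the maximum of $\Gamma$ is $1-\ln2<1/3$.

On $[1,2]$, we need $4e^{-s}-2-(\frac23-s)(e-s)>0$. Put $d=s-\frac12$ and use $e^{-d}\ge1-d+d^2/2-d^3/6$. The expression is then at least

$$
0.056-0.042|d|+0.213d^2-0.405|d|^3,
$$

which is positive for $|d|\le1/2$.

For larger $y$, integrate the equation for $U$ once and twice. This gives

$$
\int_0^1(1-u)U(y-u)\,du=y,\qquad I(y)=y^2+\int_0^1(1-u)^2U(y-u)\,du.
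$$

Put $r(y)=U(y)-2y-\frac23$. For $y\ge1$, we obtain $r(y)=\int_0^1r(y-u)\,du$ and $\int_0^1(1-u)r(y-u)\,du=0$. Therefore

$$
r(y)=\int_0^1\big[1-\tfrac32(1-u)\big]\,r(y-u)\,du.\tag{11}
$$

The kernel in (11) has $L^1$ norm $5/12$.

The function $r(1+s)=e^s(e-s)-2s-\frac83$ has two critical points in $[0,1]$, near $0.477$ and $0.926$. Its values there are below $0.01$ in modulus, and its endpoint values are $0.0516\ldots$ and $0.0041\ldots$. So $|r|\le0.052$ on $[1,2]$. By (11), $|r|\le0.052\,(5/12)^{n-1}$ on $[n,n+1]$ for every $n\ge1$.

The formula for $I$ gives

$$
\big(\tfrac13-\Gamma(y)\big)U(y)=\tfrac19+\big(y+\tfrac13\big)r(y)-2\int_0^1(1-u)^2r(y-u)\,du.
$$

For $y\ge2$, the right side is at least $\frac19-0.052\,(\frac{25}{18}+\frac23)>0$. It tends to $1/9$ while $U\to\infty$. This proves both claims about $\Gamma$.

For $b>0$, the function $\varphi_b=2bU-2I$ solves

$$
\varphi_b(y)=2b-2y+\int_0^1\varphi_b(y-u)\,du.\tag{12}
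$$

This has the form (7) with $a=\ell=1$ and $c(y)=2y-2b$. The proof of Lemma 3 shows that $\varphi_b$ is negative after its first zero. Thus $B$ takes each positive value at most once. Since $B$ is continuous, $B(0)=0$ and $B\to\infty$, the last claim follows. ∎

**Lemma 8:** *Fix $j$, and let $\ell_j\to0$ and $w\to0$. Put $b=w/(2\ell_j)$.*

*(a) If $b$ is bounded, then $f_j=O(1)$ on $[t_-,t_+]$. If $b\to B(y)$ with $y>0$, then $(t_+-\tau_j)/\ell_j\to\Gamma(y)$.*

*(b) If $b\to\infty$, then $(t_+-\tau_j)/\ell_j\to1/3$. Moreover, uniformly on $[t_-,t_+]$,*

$$
\tfrac12\ell_j^2f_j(t)=(t-t_-)(t_+-t)+o(w^2).\tag{13}
$$

**Proof:** Omit the index $j$. Within distance $O(w+\ell)$ of $\ln2$, we have $R''=-2+O(w+\ell)$ and $R'''=O(1)$. Hence

$$
\begin{aligned}
R(t)&=(t-t_-)(t_+-t)\,(1+O(w+\ell)),\\
R'(t)&=t_++t_--2t+O((w+\ell)^2).
\end{aligned}\tag{14}
$$

Gronwall's inequality applied to (6) gives

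$$
|f(t)|\le C(w/\ell)\,e^{(t-t_-)/a}\qquad(t_-\le t\le t_+).\tag{15}
$$

(a) The first claim follows from (15). The function $x\mapsto f(t_-+\ell x)$ solves a Volterra equation whose kernel and forcing term converge locally uniformly to those of (12). By Gronwall's inequality, it converges locally uniformly to $\varphi_{B(y)}$, which changes sign exactly at $y$. So $(\tau_j-t_-)/\ell\to y$, and $(t_+-\tau_j)/\ell\to2B(y)-y$.

(b) Define

$$
m=\int_0^\ell\kappa\sim\frac{\ell^2}2,\qquad \bar u=\frac1m\int_0^\ell u\kappa(u)\,du\sim\frac\ell3,\qquad \eta(t)=mf(t)-R(t+\bar u).
$$

Let $t_-+\ell\le t\le t_+$. Using $\kappa*f=R$ and (6), we obtain

$$
\int_0^\ell\kappa(u)\eta(t-u)\,du=\int_0^\ell\kappa(u)[R(t)-R(t+\bar u-u)]\,du,
$$

$$
a\eta(t)-\int_0^\ell e^{u-\ell}\eta(t-u)\,du=\int_0^\ell\kappa(u)[R'(t)-R'(t+\bar u-u)]\,du.
$$

Both right sides are $O(\ell^4)$, because the first-order Taylor terms vanish by the choice of $\bar u$. Combining the two identities gives

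$$
a\eta(t)=\int_0^\ell\Big[e^{u-\ell}-\frac{3\kappa(u)}{2\ell}\Big]\eta(t-u)\,du+O(\ell^3).
$$

The $L^1$ norm of the bracket, divided by $a$, tends to $5/12$. So eventually

$$
|\eta(t)|\le\tfrac12\max_{[t-\ell,t]}|\eta|+C\ell^2.
$$

By (14) and (15), $\eta=O(w\ell)$ on $[t_-,t_-+\ell]$. Induction over intervals of length $\ell$ yields

$$
\eta(t)=O\big(w\ell\,2^{-(t-t_-)/\ell}+\ell^2\big)\qquad(t_-\le t\le t_+).
$$

This proves (13). On $[t_+-\ell,t_+]$, it gives $mf(t)=w(t_+-t-\bar u)+o(w\ell)$. Hence $f$ changes sign at $t_+-\bar u+o(\ell)$. ∎

### B. Characteristics of the Unregulated Duopoly Market

Fix $\theta\in(0,1]$, and put $k_1=k$ and $k_2=\theta k$. All limits below are taken as $k\to0$ and hold uniformly over equilibria. Constants may depend on $\theta$.

**Proposition 2:** *If $\theta<1$ and $k$ is sufficiently small, every equilibrium has a long jump. Moreover:*

*(i) If $\theta>1/3$, then $w\sim(3k_2^2)^{1/3}$. Let $Z_i=4(p_i-\frac12)/w$, and let $P$ be the distribution with density $\frac34(1-z^2)$ on $[-1,1]$. The law of $Z_2$ converges to $P$, and the law of $Z_1$ converges to $\theta^2P+(1-\theta^2)\delta_1$.*

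*(ii) If $\theta<1/3$, then $w=\Theta(k)$. Both atoms have mass $1-O(k)$, and $T=t_+=\tau+\ell_2$.*

**Proof:** Since $v\ge e^{-\ell_2}/4$, we have $w\to0$. By Lemma 6(a), $b=w/(2\ell_1)$ is bounded away from zero. Any sequence of equilibria therefore has a subsequence of one of two types.

- *$b\to B(y)$ for some $y>0$.* Lemma 8(a) gives $F_j(\tau)=O(k)$ for both $j$. So there is a long jump, and $\tau=\tau_1$. Lemma 6(b) gives $T=t_+=\tau+\ell_2$. Hence $\theta=\Gamma(y)<1/3$.
- *$b\to\infty$.* Lemma 8(b) gives $t_+-\tau_j\sim\ell_j/3$, so $t_+-\tau\sim\ell_1/3$. Lemma 6(a) then forces $\theta\ge1/3$. If $\theta<1$, we also get $\tau_1<\tau_2$, so there is a long jump.

This proves the first assertion and (ii).

If $\theta>1/3$, only the second type occurs, and eventually $t_+-\tau<\ell_2$. Lemma 6(b) gives $F_2(\tau)\ge e^{-w}$ for a long jump, while $F_2(\tau)=1$ for the connected kind. So $F_2(\tau)\to1$.

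Integrating (13) gives $F_j(\tau)\sim w^3/(3\ell_j^2)$. Therefore $w^3\sim3\ell_2^2$ and $F_1(\tau)\to\theta^2$. The limit laws follow from (13), from $t_+-T=o(w)$, and from $p-\frac12=\frac12(t-\ln2)+O(w^2)$. ∎

In case (ii), the two atoms satisfy $p(T)=(k_2+p(\tau))/(k_2+1)$. This is the formula for the long jump in [1]. Here it describes the prices that are charged with probability close to one in equilibrium.

The function $\Gamma$ is not monotone, and this produces several equilibria.

**Proposition 3:** *If $1-2/e<\theta<1-\ln2$ and $k$ is sufficiently small, there are at least three equilibria. If $\theta=0.306$ and $k$ is sufficiently small, there are at least five. Their revenues are distinct, and both MNOs rank them in the same order.*

**Proof:** Suppose that $\Gamma-\theta$ has strictly alternating signs at $0<y_0<\dots<y_n$. At $w=2\ell_1B(y_s)$, Lemma 8(a) gives

$$
\frac{t_+-\tau_1-\ell_2}{\ell_1}\to\Gamma(y_s)-\theta.
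$$

For small $k$, continuity and Lemma 7 give $n$ distinct values $w=\Theta(k)$ with $t_+-\tau_1=\ell_2$.

At each of them, Lemma 8(a) gives $N(v)=O(k)$. So $v>\bar v$ and $F_2(\tau)<e^{-w}$. Lemmas 7 and 8 also give $t_+-\tau_2<\ell_2$, so $\tau=\tau_1$. By Lemma 6(b), each of these values yields an equilibrium. The revenues are $Ma_iv$, and the values of $v$ are distinct by (4).

By (10) and Lemma 7, $\Gamma$ takes the following values.

| $y$ | $0+$ | $\ln2$ | $1$ | $1.5$ | $1.85$ | $\infty$ |
|---|---|---|---|---|---|---|
| $\Gamma(y)$ | $0$ | $1-\ln2=0.3068\ldots$ | $1-2/e=0.2642\ldots$ | $0.3079\ldots$ | $0.3054\ldots$ | $1/3$ |

We may take $n=3$ in the first case and $n=5$ in the second. ∎

### C. Role of the Regulator

We now compare the equilibria with the regulated prices (2), holding capacities fixed. As in [1], user welfare is the sum of the users' utilities. Let $W$ be its expectation in an equilibrium, and let $W^{\rm reg}$ be its value at (2).

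**Proposition 4:** *For all $k_1\ge k_2>0$, both MNOs earn strictly more at (2) than in any equilibrium. For $k_1=k$, $k_2=\theta k$ and $k\to0$,*

$$
\frac{W^{\rm reg}-W}{M}\sim
\begin{cases}
-\dfrac{\theta(1+\theta)}{20}\,k\,(3k_2^2)^{2/3}<0,&\theta>1/3,\\[10pt]
\dfrac{1-\theta^2}{8}\,k^2\,(w-\ell_2)>0,&\theta<1/3.
\end{cases}
$$

*The second expression has order $k^3$.*

**Proof:** By (4), the regulated payoff is the value of $v$ at $w=\ell_2$. Every equilibrium has $w>\ell_2$ by Lemma 6(a). This proves the first claim.

Write $X_i=(1-p_i)(1-K_i)$, so that $0\le K_i\le a_j$. Integrating $\alpha-p_i$ over the users of MNO $i$ gives

$$
(1-p_i)^2\Big[a_iK_i(1-K_i)+\tfrac12a_i^2(1-K_i)^2\Big]
=(1-p_i)^2\Big[\tfrac12a_i^2+a_iK_i(1+O(k))\Big].
$$

In an equilibrium, Lemma 1 gives $\mathbb E[K_i\mid t_i]=R(t_i)=O(w^2)$. Put $\xi_i=t_i-\ln2$, so that $4(1-p_i)^2=1-2\xi_i+O(w^2)$.

At the regulated prices, $K_1=K_2=0$, $\xi_1=\ell_2/2+O(k^2)$ and $\xi_2=-\ell_2/2+O(k^2)$. Since $k=O(w)$, subtraction yields

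$$
\frac{4(W-W^{\rm reg})}M=\sum_ia_i\,\mathbb ER(t_i)-a_1^2\Big(\mathbb E\xi_1-\frac{\ell_2}2\Big)-a_2^2\Big(\mathbb E\xi_2+\frac{\ell_2}2\Big)+O(kw^3).\tag{16}
$$

*If $\theta>1/3$:* We have $k=o(w)$ and $R(t_i)=\frac14w^2(1-Z_i^2)+o(w^2)$. The mean of $1-z^2$ under $P$ is $4/5$. By Proposition 2(i), the sum in (16) is asymptotic to $(\theta+\theta^2)kw^2/5$. The other terms are $o(kw^2)$.

*If $\theta<1/3$:* Proposition 2(ii), together with (4) and (14), gives

$$
\mathbb E\xi_1=\frac w2+O(k^2),\qquad \mathbb E\xi_2=\frac w2-\ell_2+O(k^2),
$$

$$
\mathbb ER(t_1)=O(k^3),\qquad \mathbb ER(t_2)=\ell_2(w-\ell_2)+O(k^3).
$$

So (16) equals $-\frac12(1-\theta^2)k^2(w-\ell_2)+O(k^4)$. By Lemma 3, $w-\ell_2=\tau-t_->\ln2-t_-\sim w/2$. Hence $w-\ell_2=\Theta(k)$, which completes the proof. ∎

The two signs have different causes. Below the ratio three, randomization makes the MNOs' market segments overlap. An overlap pushes the more expensive MNO toward users who value the service above its price, and the regulation removes this surplus. Above the ratio three, the market is already segmented with high probability, at prices higher than (2). The regulation then lowers both of those prices.

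## VI. Conclusions

We characterized all mixed equilibria of the Yu–Kim price game with uniform user types. The long jump appears as an isolated price of the larger MNO, and the capacities need not determine the revenues. A Cournot stage built on the unregulated game therefore needs a rule for selecting among price equilibria.

Limiting price changes, with the larger MNO last, always benefits both MNOs. For scarce capacities in a fixed ratio, its effect on users changes sign at the ratio three. We have not determined this effect at that exact ratio or for general capacities, and our counts of equilibria are lower bounds.
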